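\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{{\rm D_{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{One Point Is Not Enough: The Collapse Transition of Boltzmann Machines Under Closed-Loop Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exponential family of fixed size that is retrained on its own samples can be saved from collapse by one external data point per iteration. We determine what happens when the model is large. For a fully connected Boltzmann machine with $N$ spins, unlimited self-generated data and $m=\alpha N$ external samples per iteration, we solve the stationary state exactly as $N\to\infty$, for all $\alpha$ above an explicit constant $\alpha_c\simeq0.074$. The loop adds an anti-Hopfield interaction with $N+2m+1$ random patterns to the true couplings. It destroys $(\alpha+\frac12)\log(1+\frac1{2\alpha})-\frac12$ nats of entropy per spin, the same amount for every ground truth at high enough temperature. For the uniform ground truth we prove that $\alpha_c$ is a phase transition: the exponential growth rate of the number of distinct outputs falls to zero there, and the entropy is not analytic. With $m=o(N)$ the entropy per spin vanishes.
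\end{abstract}

\maketitle

\textit{\textbf{Introduction}}--.
In closed-loop learning, each generation of a model is fitted to the output of the previous one, together with some data from outside. How much outside data does a large model need, and what does the model become? With none, it loses its diversity, which is known as model collapse~\cite{shumailov,alemohammad}. With a large enough share of real data the loop is locally stable~\cite{bertrand}. Quantitative results exist for categorical distributions~\cite{seddik,marchi}, Gaussians~\cite{turgeman}, regression~\cite{dohmatob} and regular parametric models with accumulating data~\cite{barzilai}. For exponential families, Jangjoo, Marsili and Roudi~\cite{jmr} derived the stationary law of the parameters from a diffusion approximation. They found that it depends on the \emph{number} $m$ of external samples rather than on their share, and that it can be normalizable already for $m=1$. They left open what happens in models with very many parameters.

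Here we answer this question for the basic interacting generative model, the Boltzmann machine
\begin{equation}
f_\theta(\sigma)=\frac{1}{Z(\theta)}\exp\Big[\sum_{i<j}\theta_{ij}\sigma_i\sigma_j\Big],\qquad \sigma\in\{\pm1\}^N,
\label{eq:model}
\end{equation}
in which all $D=N(N-1)/2$ couplings are learned. The relevant scale turns out to be $m\propto N$, far above one data point and far below the number of parameters. We first show that the stationary law of Ref.~\cite{jmr} is the true limit of the discrete dynamics. We then identify the machines that are typical under this law, and compute their entropy and their divergence from the ground truth. Finally we show that this solution ends at a phase transition, which we locate exactly.

The stationary law is a conjugate prior in the sense of Diaconis and Ylvisaker~\cite{dy}. It weights couplings by $Z^{-2m}$, so it describes a spin glass with a negative number of replicas~\cite{dfm}. Such ensembles were recently studied for spherical Boltzmann machines with the replica method~\cite{tulinski}. In our problem the spins are binary, the replica number is extensive, and no Gaussian prior confines the couplings. We do not use the replica method, and the appendices contain the proofs.

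\textit{\textbf{Closed-loop learning in Boltzmann machines}}--.
We identify vectors in $\mathbb R^D$ with symmetric matrices with zero diagonal, and write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The sufficient statistics are $\phi(\sigma)=(\sigma_i\sigma_j)_{i<j}$. Under $f_\theta$ they have mean $\varphi$ and covariance $J$, the Fisher information matrix. The correlation matrix is $C=I+\varphi$, and $S$ denotes Shannon entropy. The ground truth is $q=f_{\theta^*}$, with moments $\varphi^*$ and $C_*$. At iteration $t$,
\begin{description}
\item[1] $M$ samples are drawn from the current machine and $m$ from $q$, all independently;
\item[2] the machine is refitted by maximum likelihood, so that $\varphi_{t+1}$ is the average of $\phi$ over these $M+m$ samples.
\end{description}
This is a finite Markov chain in the polytope $P$ spanned by the $\phi(\sigma)$. On the boundary of $P$ the fit is the maximum entropy distribution with moments $\varphi$, which extends the family continuously to all of $P$~\cite{bn}. As in Ref.~\cite{jmr}, we let $M\to\infty$ at fixed $m$ and $N$.

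\begin{proposition}\label{prop}
Let $m\ge3$ and let $\|\theta^*\|$ be below a small absolute constant. As $M\to\infty$, any stationary laws of the chain converge weakly to the law of $\varphi(\theta)$, where $\theta$ has density
\begin{equation}
p_{st}(\theta)=e^{-U(\theta)-\Phi},\qquad U(\theta)=2m\,\KL(q\|f_\theta),
\label{eq:pst}
\end{equation}
and $\Phi$ is the normalization.
\end{proposition}

Eq.~\eqref{eq:pst} is due to Ref.~\cite{jmr}. Appendix~\ref{appB} supplies the control of the boundary of $P$ that a proof requires. Since $\nabla U=2m(\varphi-\varphi^*)$, integration by parts gives $\E\varphi=\varphi^*$ and $\E\,\theta\cdot(\varphi-\varphi^*)=D/2m$. Hence
\begin{equation}
S(q)-\E S(f_\theta)=\E\KL(f_\theta\|q)=\frac D{2m}-\E\KL(q\|f_\theta).
\label{eq:sum}
\end{equation}
This sum rule fixes the total of the two divergences, but not how it is shared between them.

Besides the entropy we use a geometric measure of diversity. Let $R(\sigma,\xi)=\sigma\cdot\xi/N$ be the overlap, and call $\{\sigma:|R(\sigma,\xi)|\ge1/2\}$ the \emph{cap} of $\xi\in\{\pm1\}^N$. The \emph{number of prototypes} $\mathcal N(f)$ is the least number of caps whose union has probability at least $1/2$ under $f$.

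\textit{\textbf{The stationary state of a large machine ($m=\alpha N$)}}--.
Let $X$ be an $n\times N$ matrix of independent standard Gaussians, with $n=N+2m+1$. Define
\begin{equation}
W=\frac{X^TX}{2m},\qquad \theta'_{ij}=\theta^*_{ij}-\big[C_*^{-1/2}(W-I)C_*^{-1/2}\big]_{ij}\quad(i\ne j).
\label{eq:wishart}
\end{equation}
We call $f_{\theta'}$ the \emph{Wishart machine}. For $\theta^*=0$ its couplings follow Hebb's rule with the sign reversed, so it is an anti-Hopfield model~\cite{nokura} with $n$ Gaussian patterns. With $z$ a standard Gaussian, put
\begin{equation}
\psi(r)=\E\log\cosh(r+\sqrt r z)-\frac r2,\qquad \gamma(r)=r-\log(1+r),\qquad
1+2\alpha_c=\sup_{r>0}\frac{2\psi(r)}{\gamma(r)}.
\label{eq:ac}
\end{equation}
Numerically the supremum is reached near $r=5.5$, and $\alpha_c\simeq0.074$.

\begin{theorem}\label{th1}
For every $\alpha>\alpha_c$ there are $\eta,c>0$ with the following property. Let $N\to\infty$ with $m/N\to\alpha$ and $\|\theta^*\|\le\eta$, and let $\theta\sim p_{st}$.

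(a) One can couple $\theta$ with the Wishart machine so that $\E\KL(f_\theta\|f_{\theta'})=o(N)$.

(b) The entropy loss and the divergence from the ground truth satisfy
\begin{align}
\frac{S(q)-\E S(f_\theta)}N&\to\ell(\alpha)\equiv\Big(\alpha+\frac12\Big)\log\Big(1+\frac1{2\alpha}\Big)-\frac12,\label{eq:ell}\\
\frac{\E\KL(q\|f_\theta)}N&\to\frac1{4\alpha}-\ell(\alpha).
\end{align}

(c) With probability tending to one, $\mathcal N(f_\theta)\ge e^{cN}$.
\end{theorem}

The bound $\eta$ does not depend on $N$. The theorem therefore covers ground truths on lattices and other graphs of bounded degree, as well as the Curie-Weiss and Sherrington-Kirkpatrick models, above a fixed temperature. They all lose the same entropy per spin. For example, $N$ fresh samples per iteration still leave a loss of $\ell(1)\simeq0.108$ nats per spin.

The Wishart law appears because it is the analogue of Eq.~\eqref{eq:pst} for the precision matrix of a Gaussian model. The difficulty is to show that binary spins behave in the same way. It is not enough to compare free energies at typical Wishart couplings: $U$ is of order $N^2$, so $p_{st}$ could be carried by couplings whose Wishart probability is $e^{-cN^2}$. We exclude this by convexity. The law $p_{st}$ minimizes a functional that is convex along optimal transport~\cite{mccann,ov}, so it suffices to check that the Wishart law is almost a critical point. This requires a distribution on binary spins that is close to $f_{\theta'}$ and has nearly the Gaussian correlation matrix. We construct one in Appendices~\ref{appC} and~\ref{appD}, for all $\alpha>\alpha_c$, and conclude in Appendix~\ref{appE}.

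\textit{\textbf{The collapse transition ($\theta^*=0$)}}--.
We now take the uniform ground truth, for which any structure in the machine is created by the loop. Let $s_N(\alpha)=\E S(f_\theta)/N$ under Eq.~\eqref{eq:pst} with $m=\alpha N$, which makes sense for all real $\alpha>0$. These functions are nondecreasing and locally Lipschitz, uniformly in $N$ (Appendix~\ref{appF}), so they have locally uniform limit points.

\begin{theorem}\label{th2}
Let $\theta^*=0$.

(a) There is an absolute constant $c_1$ such that, if $m/N\to\alpha>\alpha_c$, then $\mathcal N(f_\theta)\le e^{c_1(\alpha-\alpha_c)N}$ with probability tending to one.

(b) Every limit point $s$ of $s_N$ equals $\log2-\ell$ on $[\alpha_c,\infty)$, whereas
\begin{equation}
\int_\alpha^{\alpha_c}\big[s(a)-\log2+\ell(a)\big]\,da>0\qquad\text{for all }0<\alpha<\alpha_c.
\label{eq:break}
\end{equation}
In particular $s$ is not analytic at $\alpha_c$, and $s(\alpha)\le\log2-\ell(\alpha_c)\simeq0.018$ for all $\alpha\le\alpha_c$.

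(c) For all integers $m\ge1$, any $M\to\infty$ limit of stationary laws has $\E S\le5N(m/N)^{1/4}$.
\end{theorem}

Theorems~\ref{th1}(c) and~\ref{th2}(a) explain what happens at $\alpha_c$. Above it the machine has exponentially many macroscopically different outputs, and the exponent is driven to zero as $\alpha$ decreases to $\alpha_c$. This is an entropy crisis, as in mean-field glasses. At that point more than $97\%$ of the entropy of the ground truth is gone. By part (c), which holds for any ground truth, a fixed number of external points preserves no entropy per spin as $N\to\infty$.

\textit{\textbf{Discussion}}--.
A normalizable stationary law means that the loop is not absorbed. For a large machine this does not imply that it stays diverse. A Boltzmann machine needs a number of external samples proportional to $N$, that is, of the order of one external bit per parameter at each iteration. The distortion that remains is a random frustrated interaction, whose cost in entropy does not depend on the high-temperature ground truth.

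Three questions are left open. We have not solved the phase $0<\alpha<\alpha_c$. We expect the number of prototypes to be subexponential throughout it, but we prove only the bounds of Theorem~\ref{th2}. We also take $M\to\infty$ before $N\to\infty$, and do not estimate how large $M$ must be. Finally, ground truths at low temperature lie outside Theorem~\ref{th1}.

\appendix

\section{Properties of the ground truth}
\label{appA}

Throughout the appendices $\|\theta^*\|\le\eta$, and $\eta$ is decreased finitely many times. Unless stated otherwise, constants may depend on $\alpha$ but not on $N$, $\eta$ or $\theta^*$. ``With high probability'' (w.h.p.) means with probability tending to one, and ``exponentially small'' means at most $e^{-cN}$ for some $c>0$ and all large $N$. We write $y=C_*^{-1/2}\sigma$ and $y'=C_*^{-1/2}\sigma'$.

We use the following theorem of Ref.~\cite{ekz}. Let $\mu(\sigma)\propto\exp(\frac12\sigma^TB\sigma+b\cdot\sigma)$ with $\|B\|<1/2$ and $b$ arbitrary. Then
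\begin{equation}
(1-2\|B\|)\Var_\mu g\le\sum_i\E_\mu(D_ig)^2,
\label{eq:poincare}
\end{equation}
where $2D_ig$ is the change of $g$ when spin $i$ is flipped.

\begin{lemma}\label{lemq}
Let $\sigma,\sigma'$ be independent samples of $q$, with $\eta$ small.

(i) $\log\E e^{a\cdot\sigma}\le|a|^2/(2-4\eta)$ for all $a$, and $\|C_*-I\|=O(\eta)$.

(ii) No function $a\cdot\phi$ with $a\neq0$ is constant on a set of $q$-probability at least $4/5$.

(iii) $\log\E e^{\lambda(|y|^2-N)}=O(\eta^2\lambda^2N)$, uniformly in $\lambda\in\mathbb R$.

(iv) $y\cdot y'/\sqrt N$ converges in law to a standard Gaussian.
\end{lemma}

\begin{proof}
(i) By Eq.~\eqref{eq:poincare}, the Hessian of $a\mapsto\log\E e^{a\cdot\sigma}$ is at most $(1-2\eta)^{-1}I$ everywhere. Since $\E\sigma=0$, this gives the first claim and the upper bound on $C_*$. Put $B=\theta^*+\eta I\succeq0$ and $b=B\sigma+B^{1/2}z$, with $z$ a standard Gaussian vector. Given $b$, the spins are independent with means $\tanh b_i$, and $\E b_i^2=O(\eta)$. Hence $C_*\succeq{\rm diag}(1-\E\tanh^2b_i)\succeq(1-O(\eta))I$.

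(ii) Let $a_{ij}\ne0$ and fix a constant. Whatever the other spins are, at least one of the four values of $(\sigma_i,\sigma_j)$ makes $a\cdot\phi$ differ from that constant. So it differs with probability at least $\frac14\E(1-|b_i|-|b_j|)>1/5$.

(iii) The variable $g=|y|^2-N=\sigma^T(C_*^{-1}-I)\sigma$ is centered, and $\sum_i(D_ig)^2=O(\eta^2N)$. For $|\lambda|\le c/\eta$, Eq.~\eqref{eq:poincare} applies to $q$ tilted by $e^{\lambda g}$, and bounds the second derivative of $\log\E e^{\lambda g}$. For larger $|\lambda|$ use $|g|=O(\eta N)$.

(iv) We bound the cumulant tensors $\kappa_k$ of $\sigma$ by the familiar device of iterating the Poincar\'e inequality. Define symmetric tensors $H_j(\sigma)$ by $e^{a\cdot\sigma}/\E e^{a\cdot\sigma}=\sum_j\langle a^{\otimes j},H_j(\sigma)\rangle/j!$. For a symmetric $j$-tensor $T$, let $P_T=\langle T,H_j\rangle$, a polynomial in $\sigma$. For $j\ge1$ the generating function gives
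\[
\E P_T=0,\qquad \partial_iP_T=jP_{T(e_i,\cdot)},\qquad \E[\sigma_iP_T]=\langle\kappa_{j+1},e_i\otimes T\rangle .
\]
By Taylor's formula $|D_iP_T|\le c_j\sum_{l=1}^j|P_{T(e_i^{\otimes l},\cdot)}|$. Also $\sum_i|T(e_i^{\otimes l},\cdot)|^2\le|T|^2$. So Eq.~\eqref{eq:poincare} and induction on $j$ give $\E P_T^2\le c_j'|T|^2$. It follows that $|\kappa_k(e_i,\cdot)|=O_k(1)$ and $|\kappa_k|^2=O_k(N)$. The last bound holds for the cumulants of $y$ too.

Now $\E(y\cdot y')^k=|\E y^{\otimes k}|^2$. Expand $\E y^{\otimes k}$ in cumulants, over partitions of $\{1,\dots,k\}$ without singletons. A partition with $p$ blocks contributes a tensor of norm $O(N^{p/2})$, which is $o(N^{k/4})$ unless it is a pairing. The pairings sum to the moment tensor of a standard Gaussian vector. Hence all moments of $y\cdot y'/\sqrt N$ have Gaussian limits.
\end{proof}

\section{The limit of many self-generated samples}
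\label{appB}

Here $N$ and $m$ are fixed, and constants may depend on them. The increment of $\varphi_t$ has mean $m(\varphi^*-\varphi)/(M+m)$, covariance $J/M+O(M^{-2})$ and third absolute moment $O(M^{-3/2})$, uniformly on $P$. Since $J$ is continuous on $P$, every weak limit $\bar p$ of stationary laws satisfies
\begin{equation}
\int\mathcal Lg\,d\bar p=0,\qquad \mathcal Lg=\tfrac12\tr(J\nabla_\varphi^2g)+m(\varphi^*-\varphi)\cdot\nabla_\varphi g,
\label{eq:gen}
\end{equation}
for all $g$ smooth near $P$.

{\bf No mass on the boundary.} Let $x(\varphi)\ge0$ be the affine function that vanishes on a given facet and has $x(\varphi^*)=1$. The variance of $x(\phi(\sigma))$ under the machine is $O(x(\varphi))$. Choose smooth $g_k(x)$ with $0\le g_k'\le1$, $g_k'(0)=1$, $g_k'=0$ for $x\ge1/k$, and $|xg_k''|\le1/k$. This is possible because $1/x$ is not integrable at $0$. Then $\mathcal Lg_k\to m\mathbf 1_{x=0}$ boundedly, so the facet has no mass.

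{\bf The interior.} In the coordinates $\theta$ we have $\mathcal Lg=\frac12e^{U}\nabla\cdot(e^{-U}J^{-1}\nabla g)$. By elliptic regularity $\bar p=ue^{-U}d\theta$, with $u\ge0$ smooth and $\mathcal Lu=0$. Multiply this equation by $e^{-U}\zeta^2/(1+u)$, with $\zeta$ smooth and compactly supported. Integration by parts and the Cauchy-Schwarz inequality give
\begin{equation}
\int\zeta^2\,|J^{-1/2}\nabla\log(1+u)|^2e^{-U}d\theta\le4\int|\nabla\zeta|^2\,\|J^{-1}\|e^{-U}d\theta .
\label{eq:liouville}
\end{equation}
The nonnegative function $-\log f_\theta$ has $q$-mean $\KL(q\|f_\theta)+S(q)$. By Markov's inequality, $f_\theta\ge ce^{-5\KL(q\|f_\theta)}$ on a set of $q$-probability at least $4/5$. There are finitely many such sets, so Lemma~\ref{lemq}(ii) yields $J\succeq c'e^{-5\KL(q\|f_\theta)}I$. The divergence grows linearly in $|\theta|$ and $2m>5$, so $\|J^{-1}\|e^{-U}$ is integrable. Letting $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$ in Eq.~\eqref{eq:liouville} shows that $u$ is constant. This proves Proposition~\ref{prop}.

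{\bf Proof of Theorem~\ref{th2}(c).} Take $g=\log\det(I+C)$, and put $B=(I+C)^{-1}$ and $r=\tr BC$. With $\langle\cdot\rangle$ the average over the machine,
\[
\mathcal Lg=-\tfrac12\big[\langle(\sigma^TB\sigma)^2\rangle-\tr(BC)^2\big]+m\tr B(C_*-C)\le-\tfrac12(r^2-r)+mN .
\]
So Eq.~\eqref{eq:gen} gives $\E r\le1+\sqrt{2mN}\le3\sqrt{mN}$. Now observe $\sigma+z$, with $z$ a standard Gaussian vector. This reveals at most $\frac12\log\det(I+C)\le\frac12\sqrt{Nr}$ nats, where we used $\log(1+x)\le x/\sqrt{1+x}$. The estimate $CB(\sigma+z)$ has mean square error $r$, so its signs contain at most $r$ errors on average. The binary entropy of $x$ is at most $2\sqrt x$, so the remaining entropy is at most $2\sqrt{Nr}$. Thus $S\le\frac52\sqrt{Nr}$, and Jensen's inequality concludes.

\section{The planted ensemble}
\label{appC}

From now on $m/N\to\alpha>0$. Put $v=N/2m$ and $\rho=v/(1+v)$, which tends to $1/(1+2\alpha)$, and put $\rho_c=1/(1+2\alpha_c)$. Using $2\psi(r)\ge r-2\log2$ at $r=7$ gives $\rho_c<0.88$.

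Let $\QQ$ be the law of $W$ in Eq.~\eqref{eq:wishart}. Its density is proportional to $(\det W)^me^{-m\tr W}$. We use standard Wishart identities~\cite{muirhead}, and the fact that all fixed moments of $\|W\|$ and $\|W^{-1}\|$ stay bounded. With $d_k=\E_\QQ(\det W)^{k/2}$, one has
\begin{equation}
\E_\QQ\big[(\det W)^{k/2}e^{-\tr(BW)/2}\big]=d_k\det(I+B/2m)^{-(n+k)/2},\qquad B\succeq0.
\label{eq:laplace}
\end{equation}
Therefore
\begin{equation}
L_\sigma(W)=d_1^{-1}(\det W)^{1/2}\Big(1+\frac{|y|^2}{2m}\Big)^{(n+1)/2}e^{-y^TWy/2}
\end{equation}
has mean one under $\QQ$. The \emph{planted} law of $(\sigma,W)$ is $\PP=q(\sigma)L_\sigma(W)\,\QQ(dW)$. Given $\sigma$, it makes $W$ a Wishart matrix with $n+1$ degrees of freedom and scale matrix $\Sigma=(2mI+yy^T)^{-1}$. In particular, given $\sigma$,
\begin{equation}
y^TWy\sim\frac{|y|^2\chi^2_{n+1}}{2m+|y|^2},\qquad y^TW^{-1}y\sim\frac{|y|^2(2m+|y|^2)}{\chi^2_{2m+3}}.
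\label{eq:chi}
\end{equation}

Under $\QQ$, $\det(2mW)$ is a product of independent $\chi^2_j$ variables, with $2m+2\le j\le n$. Since $j/(\E\chi_j)^2=1+1/2j+O(j^{-2})$, we get $d_2/d_1^2=\sqrt{1+v}+o(1)$. The same product gives $\log d_1=N\ell(\alpha)+o(N)$. Together with its planted analogue, it shows that $e^{|\frac12\log\det W-\log d_1|}$ has bounded mean under both $\QQ$ and $\PP$.

Let $L=\sum_{\sigma'}q(\sigma')L_{\sigma'}$. We write $L^{\ge\epsilon}(\sigma)$ and $L^{<\epsilon}(\sigma)$ for the parts of this sum with $|R(\sigma,\sigma')|\ge\epsilon$ and $|R(\sigma,\sigma')|<\epsilon$.

\subsection{Small overlaps}

The next computation is a variant of the second moment calculation for spiked Wishart matrices~\cite{pwbm}. Let $\Xi(\sigma,\sigma')=\E_\QQ L_\sigma L_{\sigma'}$.

\begin{lemma}\label{lemsmall}
Suppose $1/(1+2\alpha)\le0.88$, $0<\epsilon\le1/2$ and $\eta$ is small. For independent $\sigma,\sigma'\sim q$,
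\[
\E_\PP L^{<\epsilon}=\E\big[\Xi\,\mathbf 1_{|R|<\epsilon}\big]=1+o(1),\qquad
\E\big[(y\cdot y')^2\,\Xi\,\mathbf 1_{|R|<\epsilon}\big]=N(1+v)+o(N).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:laplace}, with $a=2m+|y|^2$ and $a'=2m+|y'|^2$,
\[
\Xi=\frac{d_2}{d_1^2}\,\frac{2m}{\sqrt{aa'}}\Big(1-\frac{(y\cdot y')^2}{aa'}\Big)^{-(n+2)/2}.
\]
Put $x=y\cdot y'/\sqrt N$. By Lemma~\ref{lemq}(iii,iv), $x$ is asymptotically a standard Gaussian, and $\Xi-\sqrt{1-\rho}\,e^{\rho x^2/2}\to0$ in probability. Also $R\to0$ in probability. The Gaussian averages of $\sqrt{1-\rho}\,e^{\rho x^2/2}$ against $1$ and $x^2$ are $1$ and $1/(1-\rho)=1+v$.

It remains to check uniform integrability. The ratio $-\log(1-\rho^2R^2)/(\rho R^2)$ increases with $\rho$ and $|R|$, and it is below $0.98$ at $\rho=0.88$, $R=1/2$. Since $y\cdot y'/N=R+O(\eta)$ and $|y|^2/N=1+O(\eta)$, we obtain $\Xi=O(e^{0.99x^2/2})$ on $|R|<1/2$. By Lemma~\ref{lemq}(i), $x$ is sub-Gaussian with variance proxy $1+O(\eta)$, which suffices.
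\end{proof}

\subsection{The threshold}

In this subsection $\theta^*=0$, so that $y=\sigma$. Under $\PP$ we can write $W=X^TX/2m$, where $X$ has $n+1$ independent Gaussian rows of covariance $I-\rho\sigma\sigma^T/N$. Let $\mathcal K_N(k,\rho)$ be the divergence of the law of $k$ such rows, with $\sigma$ uniform and hidden, from the law of $k$ standard Gaussian rows.

\begin{lemma}\label{lemK}
Let $k/N\to\delta>0$ and $\rho_N\to\rho\in(0,1)$. If $\delta\rho\ge1$ and $\delta\rho^2<\rho_c$, then $\mathcal K_N(k,\rho_N)=o(N)$. If $\delta\rho=1$ and $\rho>\rho_c$, then $\liminf\mathcal K_N(k,\rho_N)/N>0$.
\end{lemma}

\begin{proof}
We use the following case of Theorem~1 of Ref.~\cite{glm}. Let $\sigma$ be uniform, and let $X$ have $k'$ standard Gaussian rows $X_\mu$, with $k'/N\to\delta'$. Give row $\mu$ a label $Y_\mu\in\{0,1\}$, equal to $1$ with probability $g(X_\mu\cdot\sigma/\sqrt N)$, where $g$ is continuous. Then the mutual information satisfies
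\begin{equation}
\frac{I(X;Y)}N\to\sup_{x\in[0,1]}\inf_{r\ge0}\Big[\psi(r)-\frac{rx}2+\delta'I(z;Y_x)\Big].
\label{eq:glm}
\end{equation}
Here $Y_x=1$ with probability $g(\sqrt xz+\sqrt{1-x}\,z')$, and $z,z'$ are independent standard Gaussians.

First let $\rho_N=\rho$. Take $g(t)=\lambda e^{-\rho t^2/2(1-\rho)}$ with $\lambda$ small. Its Gaussian mean is $\bar g=\lambda\sqrt{1-\rho}$, and we choose $\delta'=\delta/\bar g$. The labels are independent of $\sigma$ and of each other, and $\delta N+O(\sqrt N)$ of them equal $1$, with the error understood in mean. Given $\sigma$ and the labels, the rows are independent. Those labelled $1$ are Gaussian with covariance $I-\rho\sigma\sigma^T/N$. Each of the others has divergence $O(\lambda^2)$ from a standard Gaussian.

By the chain rule and convexity, adding a row increases the divergence by at most the divergence of that row given $\sigma$. Hence $I(X;Y)=\mathcal K_N(k,\rho)+O(\lambda N)+o(N)$. In the same way, $z$ is Gaussian with variance $1-\rho x$ given $Y_x=1$, so $\delta'I(z;Y_x)=\frac\delta2\gamma(-\rho x)+O(\lambda)$ uniformly in $x$. Letting $\lambda\to0$ in Eq.~\eqref{eq:glm} gives
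\begin{equation}
\lim\frac{\mathcal K_N}N=\sup_{x\in[0,1]}\inf_{r\ge0}\Big[\psi(r)-\frac{rx}2+\frac\delta2\gamma(-\rho x)\Big]
=\sup_{r\ge0}\Big[\psi(r)-\frac\delta2\gamma\Big(\frac r{\delta\rho}\Big)\Big].
\label{eq:K}
\end{equation}
For the last equality, insert $\frac\delta2\gamma(-\rho x)=\sup_{r'\ge0}[r'x/2-\frac\delta2\gamma(r'/\delta\rho)]$ and exchange the two suprema. Then use that $\psi$ is convex with slope in $[0,1/2]$.

The function $\gamma(r)/r^2$ decreases. So for $\delta\rho\ge1$ the subtracted term is at least $\gamma(r)/(2\delta\rho^2)$, with equality if $\delta\rho=1$. Both claims now follow from Eq.~\eqref{eq:ac}. Finally, $\mathcal K_N$ is nondecreasing in $\rho$, because mixing the rows with independent Gaussian noise lowers $\rho$ and preserves the standard law. Comparing with a slightly larger or smaller fixed $\rho$ in Eq.~\eqref{eq:K} covers the case $\rho_N\to\rho$.
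\end{proof}

For a nonempty set $\mathcal A$ of configurations, let $G_{\mathcal A}=-\log\big(2^{-N}\sum_{\sigma'\in\mathcal A}e^{-|X\sigma'|^2/4m}\big)$. Then
\begin{equation}
\log\sum_{\sigma'\in\mathcal A}q(\sigma')L_{\sigma'}=\frac{n+1}2\log(1+v)-G_{\mathcal A}+\Big(\frac12\log\det W-\log d_1\Big).
\label{eq:G}
\end{equation}
When $\mathcal A$ is the whole cube, the first two terms are the log-likelihood ratio of the rows. So
\begin{equation}
\E_\PP\log L=\mathcal K_N(n+1,\rho)+O(1).
\label{eq:LK}
\end{equation}
With $\langle\cdot\rangle$ the Gibbs average on $\mathcal A$, we have $|\nabla_XG_{\mathcal A}|^2\le\frac Nm\langle|X\sigma'|^2/4m\rangle\le\frac NmG_{\mathcal A}$. Thus $\sqrt{G_{\mathcal A}}$ is $O(1)$-Lipschitz in $X$, and $\E G_{\mathcal A}=O(N)$. Gaussian concentration gives the following fact, under $\QQ$ and under $\PP$ given $\sigma$.
\begin{itemize}
\item[(C)] For each $\zeta>0$, the probability that \eqref{eq:G} differs from its mean by more than $\zeta N$ is exponentially small.
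\end{itemize}
By symmetry, the planted laws of $L$ and of $L^{\ge\epsilon}(\sigma)$ do not depend on $\sigma$.

\subsection{Large overlaps}

\begin{lemma}\label{lemlarge}
For $\alpha>\alpha_c$ there is $c_0>0$ such that, for small $\eta$, the event $L^{\ge1/8}(\sigma)>e^{-c_0N}$ has exponentially small probability under $\PP$.
\end{lemma}

\begin{proof}
First let $\theta^*=0$. By (C), it suffices to show that $\limsup\frac1N\E_\PP\log L^{\ge1/8}<0$. Suppose this fails along a subsequence, and fix $\zeta>0$. Then w.h.p. $L^{\ge1/8}\ge e^{-\zeta N}$ by (C), and $L^{<1/8}\le N$ by Lemma~\ref{lemsmall}. Draw $\lceil e^{3\zeta N}\rceil$ candidates $\xi$ from the distribution proportional to $L_\xi(W)$, which does not require knowing $\sigma$. Then w.h.p. one of them has $|R(\sigma,\xi)|\ge1/8$.

Choose $\beta>0$ with $(1+2\alpha+\beta)/(1+2\alpha)^2<\rho_c$. Observe a matrix $X'$ of $k=\lceil\beta N\rceil$ further rows, and test whether some candidate has $|X'\xi|^2\le Nk(1-\rho/128)$. In the planted model $|X'\xi|^2/N\sim(1-\rho R^2)\chi_k^2$, so the test is passed w.h.p. If all the rows are standard Gaussian, it is passed with probability at most $2e^{3\zeta N-cN}$, where $c>0$ does not depend on $\zeta$. With $\zeta=c/6$, the data processing inequality gives $\mathcal K_N(n+1+k,\rho)\ge cN/2-o(N)$. This contradicts Lemma~\ref{lemK}.

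For general $\theta^*$, write $W=\Sigma^{1/2}X_0^TX_0\Sigma^{1/2}$, with the same standard Gaussian matrix $X_0$ as for $\theta^*=0$. Outside an exponentially small event, $\|X_0\|^2=O(N)$. For all configurations, $|y-\sigma|=O(\eta\sqrt N)$ and $|\log(2^Nq)|\le\eta N$. Hence $\log L^{\ge1/8}$ differs from its value at $\theta^*=0$ by $O(\eta N)$, and the claim persists for small $\eta$.
\end{proof}

\section{Correlations of the Wishart machine}
\label{appD}

The function $\omega(x)=\frac x2-\frac{n+1}2\log(1+x/2m)$ is convex on $x\ge0$, with $\omega''=O(1/N)$. Its minimum is $\omega(N+2)=-N\ell(\alpha)+o(N)$. Put $w_\sigma=e^{\omega(|y|^2)-\omega(N+2)}$. By Lemma~\ref{lemq}(i,iii), for small $\eta$,
\begin{equation}
1\le w_\sigma\le e^{O(1+\eta^2N)},\qquad \E_qw_\sigma^2=O(1).
\label{eq:w}
\end{equation}
Eq.~\eqref{eq:wishart} says that $f_{\theta'}\propto q\,e^{-y^T(W-I)y/2}$. Therefore
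\begin{equation}
f_{\theta'}(\sigma)=\frac{q(\sigma)L_\sigma w_\sigma}{\hat L},\qquad
\log(L_\sigma w_\sigma)=N\ell(\alpha)-\frac12y^T(W-I)y+e_N,
\label{eq:gibbs}
\end{equation}
where $e_N$ does not depend on $\sigma$ and $\E_\QQ|e_N|=o(N)$. The normalization satisfies $\hat L\ge L$ and $\E_\QQ\hat L=O(1)$. Let $K=C_*^{-1/2}WC_*^{-1/2}$, and note that $\E_\QQ K^{-1}=C_*$.

\begin{lemma}\label{lemtrial}
Let $\alpha>\alpha_c$ and let $\eta$ be small. Under $\QQ$, $L\to1$ in mean. Moreover there is a distribution $\tilde f$ on $\{\pm1\}^N$, depending on $W$, with correlation matrix $\tilde C$, such that
\[
\E\KL(\tilde f\|f_{\theta'})=o(N),\qquad \E\tr(\tilde C-K^{-1})^2=o(N),\qquad \|\E(\tilde C-K^{-1})\|=o(1).
\]
\end{lemma}

\begin{proof}
We truncate by a property that is typical under the planted law, in the spirit of Refs.~\cite{ac,ckpz,hs}. Call $\sigma$ \emph{good} for $W$ if $L^{\ge1/8}(\sigma)\le e^{-c_0N}$, and set
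\[
\tilde L=\sum_{\sigma\ {\rm good}}q(\sigma)L_\sigma,\qquad T=\sum_{\sigma\ {\rm good}}q(\sigma)L_\sigma\,yy^T.
\]
By Lemma~\ref{lemlarge}, $\E\tilde L=\PP({\rm good})\to1$. In $\E\tilde L^2$, the pairs with $|R|\ge1/8$ contribute at most $e^{-c_0N}$, by the definition of good. For the other pairs we drop the truncation and apply Lemma~\ref{lemsmall}. So $\E\tilde L^2\le1+o(1)$, and $\tilde L\to1$ in mean square. Since $L\ge\tilde L$ and $\E L=1$, also $L\to1$ in mean.

The same splitting, with the nonnegative weight $(y\cdot y')^2=O(N^2)$, gives the first line below. The second follows from Eq.~\eqref{eq:chi}, and the third is an inverse Wishart moment:
\begin{align*}
\E\tr T^2&\le N(1+v)+o(N),\\
\E\tr TW^{-1}&=\E_\PP\big[\mathbf 1_{\rm good}\,y^TW^{-1}y\big]=N(1+v)+o(N),\\
\E\tr W^{-2}&=\frac{2mN(n-1)}{(2m+1)(2m-2)}=N(1+v)+o(N).
\end{align*}
Hence $\E\tr(T-W^{-1})^2=o(N)$.

On the event $\tilde L\ge1/2$, which holds w.h.p., let $\tilde f=qL_\sigma\mathbf 1_{\rm good}/\tilde L$. Otherwise let $\tilde f=q$. In the first case $\tilde C=C_*^{1/2}TC_*^{1/2}/\tilde L$, and $\KL(\tilde f\|f_{\theta'})\le\log(2\hat L)$ because $w_\sigma\ge1$. In the second case $\tilde C=C_*$, and the divergence is $O(N\|W-I\|)$. The first two claims follow, using the moment bounds on $\|W^{\pm1}\|$.

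For the third, $\E\tilde f\le3q$ pointwise. Also $\sum_\sigma|\E\tilde f-q|\le\E\sum_\sigma|\tilde f-qL_\sigma|\to0$. By Lemma~\ref{lemq}(i), $\E_q(a\cdot\sigma)^4=O(1)$ for unit vectors $a$. The Cauchy-Schwarz inequality then gives $a^T(\E\tilde C-C_*)a\to0$ uniformly in $a$.
\end{proof}

\section{From the Wishart machine to the stationary state}
\label{appE}

We prove Theorem~\ref{th1}. Let $h$ denote differential entropy and let $\mathcal F(p)=\E_pU-h(p)$, so that $\KL(p\|p_{st})=\mathcal F(p)+\Phi$. We use the tangent form of displacement convexity~\cite{mccann,ags}. Let $p,p'$ be densities with finite entropy and second moments, and let $p$ have finite Fisher information. If $x\sim p$, and $x'\sim p'$ is its image under the optimal transport map for the quadratic cost, then
\begin{equation}
h(p')-h(p)\le-\E\big[(x'-x)\cdot\nabla\log p(x)\big].
\label{eq:tangent}
\end{equation}
Let $\nu$ be the density of $\theta'$. The matrix $K$ has density proportional to $(\det K)^me^{-m\tr C_*K}$, which vanishes with its gradient on the boundary of the positive cone. Integrating out the diagonal gives
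\begin{equation}
-\partial_{ij}\log\nu(\theta')=2m\,\E\big[(K^{-1}-C_*)_{ij}\,\big|\,\theta'\big].
\label{eq:score}
\end{equation}
In particular $\nu$ has finite Fisher information. So does $p_{st}$, since $\nabla U$ is bounded.

{\bf Localizing the stationary law.} The polytope $P$ contains every $\Gamma\in\mathbb R^D$ with $\|\Gamma\|\le1/2$. This is Krivine's rounding argument~\cite{krivine}: the operator norm is submultiplicative for entrywise products, so the matrix with entries $\sin(\pi\Gamma_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to it gives the covariance of a Gaussian vector whose signs have correlations $\Gamma$.

Since $\|\varphi^*\|\le1/4$, $P$ contains $\varphi^*$ plus the off-diagonal part of $\frac18{\rm sgn}(\theta)$, where ${\rm sgn}$ acts on eigenvalues. Writing $\|\cdot\|_1$ for the trace norm, we get
\[
\tfrac1{16}\|\theta\|_1\le\max_\sigma\theta\cdot(\phi(\sigma)-\varphi^*)\le\log Z-\theta\cdot\varphi^*\le\theta\cdot(\varphi-\varphi^*)+N\log2 .
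\]
Under $p_{st}$ the right side has mean $D/2m+N\log2$. So for some constant $b$, the set $\{\|\theta\|_1\le bN\}$ has probability at least $1/2$. Its Gaussian width is $O(N^{3/2})$. By Sudakov's inequality it is covered by $e^{O(N^2/\tau^2)}$ Euclidean balls of radius $\tau\sqrt N$ with centers in the set, for any $\tau\ge1$. Let $p_\tau$ be $p_{st}$ conditioned on the heaviest of these balls, and let $\bar\theta$ be its center. Then
\begin{equation}
\KL(p_\tau\|p_{st})\le\log2+O(N^2/\tau^2),\qquad\|\bar\theta\|_1\le bN.
\label{eq:local}
\end{equation}

{\bf The Wishart law is almost optimal.} We adapt the proof of the HWI inequality~\cite{ov}. Let $\theta\sim p_\tau$ be the optimal image of $\theta'\sim\nu$, and let $\tilde\varphi=\tilde C-I$. The inequality $\KL(\tilde f\|f_\theta)\ge0$ can be written as
\[
U(\theta')-U(\theta)\le2m\big[\KL(\tilde f\|f_{\theta'})-(\theta-\theta')\cdot(\tilde\varphi-\varphi^*)\big].
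\]
Take the mean, and add Eq.~\eqref{eq:tangent} with the score~\eqref{eq:score}. With $\Delta$ the off-diagonal part of $K^{-1}-\tilde C$,
\[
\frac{\mathcal F(\nu)-\mathcal F(p_\tau)}{2m}\le\E\KL(\tilde f\|f_{\theta'})+\E\big[(\theta-\bar\theta-\theta')\cdot\Delta\big]+\bar\theta\cdot\E\Delta .
\]
Here $|\theta-\bar\theta|\le\tau\sqrt N$, $\E|\theta'|^2=O(N)$ and $\|\bar\theta\|_1=O(N)$. For fixed $\tau$, the three terms on the right are therefore $o(N)$, by the three claims of Lemma~\ref{lemtrial}. Using Eq.~\eqref{eq:local} and then letting $\tau\to\infty$, we conclude that
\begin{equation}
\KL(\nu\|p_{st})=o(N^2).
\label{eq:main}
\end{equation}

{\bf Part (a).} Now let $\theta\sim p_{st}$, and let $\theta'\sim\nu$ be its optimal image. Draw $W$ from its conditional law given $\theta'$. We apply Eq.~\eqref{eq:tangent} at $p_{st}$, as in Ref.~\cite{ce}:
\[
\KL(\nu\|p_{st})\ge\E\big[U(\theta')-U(\theta)-(\theta'-\theta)\cdot\nabla U(\theta)\big]=2m\,\E\KL(f_\theta\|f_{\theta'}).
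\]
Together with Eq.~\eqref{eq:main}, this proves (a).

We record two consequences for later use.
\begin{itemize}
\item[(T1)] If an event $\mathcal E$ in $(\sigma,W)$ is exponentially small under $\PP$, then w.h.p. $f_{\theta'}(\mathcal E)$ is exponentially small. Indeed $\E_\QQ[\hat Lf_{\theta'}(\mathcal E)]=\E_\PP[w_\sigma\mathbf 1_{\mathcal E}]=O(\PP(\mathcal E)^{1/2})$, and $\hat L\ge1/2$ w.h.p.
\item[(T2)] For each $c>0$, the largest value of $f_\theta(\mathcal A)$ over sets with $f_{\theta'}(\mathcal A)\le e^{-cN}$ tends to zero in probability. Indeed $f_\theta(\mathcal A)\log[1/f_{\theta'}(\mathcal A)]\le\KL(f_\theta\|f_{\theta'})+\log2$.
\end{itemize}

{\bf Part (b).} By Eq.~\eqref{eq:gibbs},
\[
\KL(f_\theta\|q)=\KL(f_\theta\|f_{\theta'})+N\ell(\alpha)-\tfrac12\E_{f_\theta}\big[y^T(W-I)y\big]+e_N-\log\hat L.
\]
By Eq.~\eqref{eq:chi} and Lemma~\ref{lemq}(iii), the event $|y^T(W-I)y|>\zeta N$ is exponentially small under $\PP$, for every $\zeta>0$. Moreover, w.h.p. this quadratic form is $O(N)$ for all $\sigma$. By (T1) and (T2), its average under $f_\theta$ is $o(N)$ in probability. So $\KL(f_\theta\|q)/N\to\ell(\alpha)$ in probability. This ratio is bounded, so it converges in mean, and Eq.~\eqref{eq:sum} gives (b).

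{\bf Part (c).} Two independent samples of $f_{\theta'}$ have $|R|\ge1/8$ with probability at most
\[
f_{\theta'}(\text{not good})+e^{-c_0N}\max_\sigma w_\sigma/\hat L .
\]
By (T1) and Eq.~\eqref{eq:w}, w.h.p. this is exponentially small when $\eta$ is small. On the other hand, any distribution on a cap has a correlation matrix of norm at least $N/4$. Two independent samples from it have $\E R^2\ge1/16$, so they have $|R|\ge1/8$ with probability at least $3/64$. Hence, for some $c>0$, w.h.p. every cap has $f_{\theta'}$-probability at most $e^{-2cN}$. By (T2), w.h.p. no union of $e^{cN}$ caps has $f_\theta$-probability $1/2$ or more. This completes the proof of Theorem~\ref{th1}.

\section{The transition}
\label{appF}

Here $\theta^*=0$, so that $w_\sigma$ is a constant tending to one. For $\alpha<\alpha_c$, Lemma~\ref{lemK}, Eq.~\eqref{eq:LK} and (C) give constants $c,c'>0$ with
\begin{equation}
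\PP(L\le e^{cN})\le e^{-c'N}.
\label{eq:below}
\end{equation}

{\bf Proof of Theorem~\ref{th2}(a).} Let $\Lambda(m)=\E_\PP\log L^{\ge1/2}(\sigma)$. Take $m'/N\to\alpha'<\alpha_c$ with $1/(1+2\alpha')\le0.88$. At $m'$, Lemma~\ref{lemsmall} gives $L^{<1/2}\le N$ w.h.p. So Eq.~\eqref{eq:below} and (C) imply $\Lambda(m')\ge0$ for large $N$.

We compare $m>m'$ with $m'$ through Eq.~\eqref{eq:G}. Its first term is $O(1)$-Lipschitz in $m$, and its last term has mean $O(1)$. As a function of $W$, $G_{\mathcal A}$ is concave and $(N/2)$-Lipschitz in operator norm. At $m$ we can write $W=\Sigma_m^{1/2}(X_0^TX_0+X_1^TX_1)\Sigma_m^{1/2}$. Here $X_0$ is the standard Gaussian matrix used at $m'$, and $X_1$ has $2(m-m')$ further rows. By Jensen's inequality, replacing $X_1^TX_1$ by its mean $2(m-m')I$ can only increase $\E G_{\mathcal A}$. Also $\|\Sigma_m^{1/2}-\Sigma_{m'}^{1/2}\|\le(m-m')(2m')^{-3/2}$. Therefore
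\[
\Lambda(m)\ge\Lambda(m')-c_2(m-m')-O(1),
\]
with $c_2$ an absolute constant.

Let $\alpha'\uparrow\alpha_c$ and put $\zeta=2c_2(\alpha-\alpha_c)$. By (C), the event $\mathcal E=\{L^{\ge1/2}(\sigma)<e^{-\zeta N}\}$ is exponentially small under $\PP$. By (T1) and (T2), $f_\theta(\mathcal E)\to0$ in probability. W.h.p. $L\le2$, and then the cap of every $\sigma\notin\mathcal E$ has $f_{\theta'}$-probability at least $e^{-\zeta N}/2$. Draw $\lceil2Ne^{\zeta N}\rceil$ prototypes from $f_{\theta'}$. Their caps miss a given $\sigma\notin\mathcal E$ with probability at most $e^{-N}<2^{-N}$. So some choice of prototypes covers all such $\sigma$, which proves (a) with $c_1=3c_2$.

{\bf Proof of Theorem~\ref{th2}(b).} Differentiating Eq.~\eqref{eq:sum} in $m$ gives $s_N'(\alpha)=(D-\Var U)/2m^2$. Every log-concave density proportional to $e^{-U}$ on $\mathbb R^D$ has $\Var U\le D$~\cite{fmw}. Hence $0\le s_N'\le1/4\alpha^2$. With Theorem~\ref{th1}(b), this gives the value of $s$ on $[\alpha_c,\infty)$ and the upper bound below $\alpha_c$.

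It remains to prove Eq.~\eqref{eq:break}. Put $\kappa(\alpha)=1/4\alpha-\ell(\alpha)$ and $V(W)=\tr W-\log\det W-N$, and let
\[
\Phi_0(m)=\log\int_{W\succ0}e^{-mV(W)}dW=h(\QQ)-m\,\E_\QQ V.
\]
The product formula for $\det W$ holds for real $m$ too. It gives $-\Phi_0'(m)=\E_\QQ V=2N\kappa(m/N)+o(N)$, locally uniformly in $m/N$. Also $-\Phi'(m)=2\,\E\KL(q\|f_\theta)$. By Eq.~\eqref{eq:sum},
\begin{equation}
(\Phi-\Phi_0)'(aN)=-2N\big[s_N(a)-\log2+\ell(a)\big]+o(N).
\label{eq:deriv}
\end{equation}

Next we evaluate $\Phi-\Phi_0$ at integer $m$. Each $W_{ii}$ has variance $O(1/N)$. Given all the other entries, it is a shifted $\chi^2_{2m+2}/2m$ variable. These two facts bound the conditional entropy of the diagonal from above and below, so $h(\nu)=h(\QQ)+O(N\log N)$. For every $\alpha>0$, Eq.~\eqref{eq:gibbs} gives $\E\KL(q\|f_{\theta'})=N\kappa(\alpha)+\E_\QQ\log L+o(N)$. Since $\Phi=\KL(\nu\|p_{st})-\mathcal F(\nu)$, we obtain
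\begin{equation}
\Phi-\Phi_0=\KL(\nu\|p_{st})-2m\,\E_\QQ\log L+o(N^2).
\label{eq:diff}
\end{equation}

For $\alpha>\alpha_c$ the right side is $o(N^2)$, by Eq.~\eqref{eq:main}, Lemma~\ref{lemtrial} and (C). For $\alpha<\alpha_c$, Eq.~\eqref{eq:below} reads $\E_\QQ[L\mathbf 1_{L\le e^{cN}}]\le e^{-c'N}$, while $\QQ(L>e^{cN})\le e^{-cN}$ by Markov's inequality. So $L\le e^{-c'N/2}$ w.h.p. under $\QQ$, and (C) gives $\E_\QQ\log L\le-c'N/2+o(N)$. The right side of Eq.~\eqref{eq:diff} is then at least $\alpha c'N^2-o(N^2)$.

Integrating Eq.~\eqref{eq:deriv} from any $\alpha<\alpha_c$ to a point above $\alpha_c$ now gives Eq.~\eqref{eq:break}. If $s$ were analytic at $\alpha_c$, it would equal $\log2-\ell$ on both sides of it, contradicting Eq.~\eqref{eq:break}. This completes the proof of Theorem~\ref{th2}.

\end{document}
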